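# Codebook Collapse in the Randomly Seeded Lloyd Algorithm, and a Sharp Training Threshold at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how close the generalized Lloyd algorithm comes to the distortion-rate function $D(R)$ of a memoryless source as the dimension $k$ grows. The algorithm runs on $m$ training vectors. Its $N\approx e^{kR}$ initial code vectors are drawn from the training set, uniformly or by the k-means++ rule. The source is Gaussian or bounded, with kurtosis $\kappa>1$. The following statements hold with probability tending to one. (1) For a source without atoms and any fixed $R>0$, there is a $\delta>0$ such that, if $m/N\to\infty$ and $mt\le N^{1+\delta}$, then $t$ iterations move at most $N^{1-\delta}$ code vectors and leave the mean-square error bounded away from $D(R)$. (2) At low rates, $\ln k\ll\ln N\ll k$, with $m=N^{\theta+o(1)}$ and $\theta>1$, the number of code vectors that ever move is $N^{\eta+o(1)}$, where
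$$\eta=1-\frac{(\sqrt{\kappa+3}-2\sqrt\theta)_+^2}{\kappa-1}.$$
However long it runs, the algorithm obtains at most a fraction $\eta+o(1)$ of the distortion reduction allowed by $D(R)$. (3) If the source in (2) is strictly sub-Gaussian, the fraction obtained at every iteration is given by an explicit recursion whose limit is $\eta$. The critical training set size is then $N^{(\kappa+3)/4}$, or $N^{3/2}$ for a Gaussian source, whereas every $\theta>1$ suffices for the empirically optimal quantizer.

**Index Terms—** Generalized Lloyd algorithm, k-means, empirical vector quantizer design, distortion-rate function, codebook collapse, large deviations.

## I. INTRODUCTION

Suppose that a vector quantizer of rate $R$ is to be learned from $n$ samples of a bounded memoryless source. Linder, Lugosi, and Zeger [1, Thm. 4] proved that the empirically optimal quantizer of dimension $k=\lfloor(1-\epsilon)(\ln n)/R\rfloor$ approaches $D(R)$ for every $\epsilon\in(0,1)$. Thus $N$ code vectors can be learned from $N^\theta$ training vectors for any $\theta>1$. In practice, however, quantizers are designed by the generalized Lloyd algorithm [2], [3], usually started from randomly chosen training vectors. As noted in [1], the theory describes this algorithm only when it avoids local optima. We ask whether the coding theorem of [1] is true for the algorithm itself.

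Later work on empirical design has sharpened the bounds for global minimizers and the minimax rates [5], [6]. For the algorithm, Sabin and Gray [7] proved convergence and consistency results with the dimension and codebook size fixed. The k-means++ initialization guarantees a factor $O(\ln N)$ [4]. Stronger guarantees assume well-separated clusters [8], [9], while worst-case lower bounds use specially constructed data [10]. The closest recent work is that of Lederman et al. [11], who show that for a two-component mixture with high noise and high dimension, essentially all partitions are fixed points. Unused code vectors are also a familiar problem in neural quantizers, where they have been attributed to a drifting input distribution [12]. To our knowledge, the distortion reached by the algorithm with a growing codebook has not been compared with Shannon's limit.

We find that the theorem of [1] fails for the algorithm. Section II gives the definitions. In Section III we show, for every rate and every Gaussian or nonatomic bounded source, that approaching $D(R)$ requires the product of the training set size and the number of iterations to exceed $N^{1+\delta}$ (Theorem 1).

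Sections IV and V give exact results at low rates. Theorem 2 finds the exponent of the number of code vectors that ever move. It depends on the source only through its kurtosis. Theorem 3 finds the distortion at every iteration for strictly sub-Gaussian sources, which include the Gaussian and uniform sources. Above the threshold $m=N^{(\kappa+3)/4}$, the algorithm is globally optimal to first order in the rate. Below it, the algorithm permanently wastes a fraction $1-\eta$ of the rate. Section VI restates these results in the setting of [1], where the critical value of $\epsilon$ at low rates is $(\kappa-1)/(\kappa+3)$.

The cause of the loss is that a few atypical initial vectors attract nearly all the data. This static effect is known as hubness in the study of nearest neighbors [13], [14], and as natural type selection in random coding [15]. Our contribution is to determine what the iterations do about it. Because the same data are reused at each iteration, we work with estimates that hold for all codebooks simultaneously.

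We do not determine the exact threshold at a fixed positive rate, and Theorem 1 makes no claim about longer runs than those it specifies.

## II. THE ALGORITHM AND ITS INITIALIZATION

Logarithms are natural. Throughout, the source variable $X$ is Gaussian or bounded, with distribution $P$. By translating and scaling, we take $EX=0$ and $EX^2=1$. Let $Z,Z_1,\dots,Z_m$ be independent with distribution $\mu=P^k$. For a codebook $C\subset\mathbb R^k$, put
$$\rho_C(x)=\frac1k\min_{y\in C}\|x-y\|^2,\qquad \Delta(C)=\int\rho_C\,d\mu,\qquad \Delta_m(C)=\frac1m\sum_{i=1}^m\rho_C(Z_i).$$

The initial codebook is $C_0=\{Z_j:j\in\mathcal S\}$, where $|\mathcal S|=N$. Its members are called *seeds*. All results hold for both of the following rules.

- *Uniform seeding:* $\mathcal S$ is a uniformly chosen $N$-subset of the indices.
- *k-means++ seeding:* the first seed is uniform. Each later seed is chosen with probability proportional to its squared distance from the nearest earlier seed.

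An iteration assigns each training vector to a nearest code vector, breaking ties arbitrarily. It then replaces each code vector by the mean of its *cell*, the set of training vectors assigned to it. A code vector with an empty cell stays in place. We write $C_t$ for the codebook after $t$ iterations. The sequence $\Delta_m(C_t)$ is nonincreasing.

The following lemma is all that we use about the seeding rules.

**Lemma 1:** Let $N\to\infty$ and $m/N\to\infty$, and fix $0<c_1<c_2$. Let $\pi$ be the probability that $\|Z_i-Z_j\|^2\notin[c_1k,c_2k]$ for some $i\ne j$. There are index sets $\mathcal S_-$ and $\mathcal S_+$, independent of the training vectors, such that with probability $1-\pi-O(N/m+1/N)$ both have size $\Theta(N)$ and
$$\mathcal S_-\subset\mathcal S\subset\mathcal S_+ .$$

*Proof:* For uniform seeding take $\mathcal S_\pm=\mathcal S$. For k-means++, let $(I_n,U_n)$ be independent and uniform on $\{1,\dots,m\}\times[0,1]$. When all the distances are in the stated range, the seeds can be generated by rejection. Accept $I_1$, and accept $I_n$ if $c_2kU_n$ is less than the squared distance from $Z_{I_n}$ to the current seeds. Stop after $N$ acceptances.

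Put $p=c_1/c_2$. Every index proposed with $U_n<p$ before the procedure ends belongs to $\mathcal S$. Take
$$\mathcal S_-=\{I_n:n\le N,\ U_n<p\},\qquad \mathcal S_+=\{I_n:n\le 3N/p\}.$$
The expected number of repetitions among these proposals is $O(N^2/m)$. By the Markov and Chebyshev inequalities, with the stated probability $|\mathcal S_-|\ge pN/2$ and the procedure ends within $3N/p$ proposals. □

We condition on $\mathcal S_\pm$ from now on. The vectors indexed by $\mathcal S_+$ are called *candidates*.

## III. COLLAPSE AT A FIXED RATE

**Theorem 1:** Let the source be Gaussian, or bounded without atoms. Fix $R>0$ and let $N=\lfloor e^{kR}\rfloor$. There are $\delta,\Gamma>0$ with the following property. If $m/N\to\infty$ and $m\le N^{1+\delta}$, then with probability tending to one, simultaneously for all $t\le N^{1+\delta}/m$, at most $N^{1-\delta}$ code vectors move during the first $t$ iterations, and
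$$\Delta(C_t)\ge D(R)+\Gamma .$$

We may assume $m\le N^2$. For a bounded source, let $\mathcal K$ be the $k$-fold product of a compact interval supporting $P$. For the Gaussian source, let it be the ball of radius $B\sqrt k$, with $B$ large enough that it contains all training vectors with probability tending to one. It then contains all code vectors as well.

We use two standard consequences of concentration [17]. For $d,\epsilon>0$ there is a $c>0$ such that every codebook $C\subset\mathcal K$ satisfies
$$\min\{\mu(\rho_C\le d),\ \mu(\rho_C>d+\epsilon)\}\le e^{-ck},\qquad \operatorname{Var}\rho_C(Z)=O(1/k). \tag{1}$$
In the bounded case these follow from the bounded difference and Efron–Stein inequalities. In the Gaussian case they follow from Gaussian concentration and the Poincaré inequality, since $\sqrt{\rho_C}$ is $k^{-1/2}$-Lipschitz.

The next lemma says that a codebook that is good on average serves all but an exponentially small fraction of the training set well, however it was obtained.

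**Lemma 2:** For $d,\epsilon>0$ there is a $\beta>0$ such that the following holds with probability tending to one. Every $N$-vector codebook $C\subset\mathcal K$ with $\Delta_m(C)\le d+\epsilon/2$ has $\rho_C(Z_i)>d+3\epsilon$ for at most $me^{-\beta k}$ indices $i$.

*Proof:* Choose a net of $e^{O(k)}$ points in $\mathcal K$ such that rounding $y$ to the net changes $\|x-y\|^2/k$ by at most $\epsilon/2$ for all $x,y\in\mathcal K$. Put $d'=d+3\epsilon/2$, and take $c$ from (1) for $d'$ and $\epsilon$. Set
$$\beta=\tfrac12\min(c,R),\qquad M=\lceil Ne^{-\beta k}\rceil,\qquad p=\frac{\epsilon}{2(d+\epsilon)},\qquad q=pme^{-\beta k}.$$

Call a set *small* if its measure is at most $e^{-ck}$. For large $k$, a fixed small set contains $q$ or more training vectors with probability at most $(eme^{-ck}/q)^q\le e^{-ckq/3}$. There are $e^{O(kM)}$ codebooks $C'$ consisting of $M$ net points, and $q/M\to\infty$. Hence, with probability tending to one, no small set of the form $\{\rho_{C'}\le d'\}$ or $\{\rho_{C'}>d'+\epsilon\}$ contains $q$ training vectors.

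Now let $C$ be as in the statement. By Markov's inequality, at least $pm$ training vectors have $\rho_C\le d+\epsilon$. Some $M$ code vectors serve at least $pmM/N\ge q$ of them. Round these code vectors to obtain $C'$. The set $\{\rho_{C'}\le d'\}$ contains at least $q$ training vectors, so it is not small. By (1), $\{\rho_{C'}>d'+\epsilon\}$ is small, and so it contains fewer than $q$ training vectors. Since $\rho_C\le\rho_{C'}+\epsilon/2$ on $\mathcal K$, the lemma follows. □

*Proof of Theorem 1:* Let $X'$ be an independent copy of $X$. As $P$ has no atoms, $Ee^{-s(X-X')^2}\to0$ when $s\to\infty$. Chernoff's bound therefore gives $\pi\to0$ in Lemma 1 for suitable $c_1,c_2$.

We first find the distortion of $C_0$. Define
$$M_s(x)=Ee^{-s(x-X')^2},\qquad \Lambda(s)=-E\ln M_s(X).$$
The function $\Lambda$ is smooth and strictly concave, with $\Lambda(s)\to\infty$ and $\Lambda'(s)\to0$ as $s\to\infty$. Thus
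$$\Lambda(s)-s\Lambda'(s)=\sup_{u\ge0}\,[\Lambda(u)-u\Lambda'(s)]$$
increases continuously from $0$ to $\infty$. Choose $s$ so that it equals $R$, and put $D_0=\Lambda'(s)$.

The generalized asymptotic equipartition property [16, Thm. 1] states that, for $0<d<2$,
$$-\frac1k\ln\mu\{y:\|Z-y\|^2\le kd\}\to\sup_{u\ge0}\,[\Lambda(u)-ud]\quad\text{in probability}.$$
The limit is strictly decreasing in $d$ and equals $R$ at $D_0$. Consequently, for $\Theta(N)$ independent code vectors drawn from $\mu$, the distortion of $Z$ converges to $D_0$ in probability. It also converges in $L^1$, being dominated by the distortion to a single code vector, which is bounded in $L^2$. Applying this to $\mathcal S_\pm$ gives, in probability,
$$\Delta(C_0)=D_0+o(1),\qquad \sup_t\Delta_m(C_t)\le D_0+o(1). \tag{2}$$

Let $(X,Y)$ have density $e^{-s(x-y)^2}/M_s(x)$ with respect to $P\times P$. The density of $Y$ with respect to $P$ is
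$$h(y)=E\big[e^{-s(X-y)^2}/M_s(X)\big].$$
This function is not almost surely one. For a bounded source it is entire and vanishes at $\pm\infty$, so it cannot equal one on an infinite bounded set. For the Gaussian source, $\operatorname{Var}Y=1-b+b^2<1$ with $b=2s/(1+2s)$. Hence
$$\gamma=-\ln E\sqrt{h(X')}>0.$$
Moreover, $E(X-Y)^2=D_0$ and $R=I(X;Y)+\mathrm{KL}(P_Y\|P)>I(X;Y)$. Since $D(\cdot)$ is strictly decreasing, $D_0>D(R)$.

Call $z\in\mathbb R^k$ a *hub* if $\prod_lh(z_l)>e^{-\gamma k}$. By Markov's inequality, the hubs have measure at most $e^{-\gamma k/2}$. Fix $\epsilon>0$ with $(1+3s)\epsilon\le\gamma/2$. Call $x$ *regular* if $\prod_lM_s(x_l)\le e^{-k(\Lambda(s)-\epsilon)}$. By Chernoff's bound, irregular vectors have exponentially small measure. If $z$ is not a hub, then
$$\mu\{x\text{ regular}:\|x-z\|^2\le k(D_0+3\epsilon)\}\le e^{sk(D_0+3\epsilon)-k(\Lambda(s)-\epsilon)}\prod_lh(z_l)\le e^{-k(R+\gamma/2)}. \tag{3}$$

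Call a training vector *exposed* if it is irregular, or if it lies within squared distance $k(D_0+3\epsilon)$ of a candidate, other than itself, that is not a hub. By (3) and Markov's inequality, there is a $c>0$ such that, with probability tending to one, at most $me^{-ck}$ training vectors are exposed and at most $me^{-ck}$ seeds are hubs. Decrease $c$ if necessary. Then (2) and Lemma 2 also show that, at every iteration, at most $me^{-ck}$ training vectors have distortion above $D_0+3\epsilon$.

A code vector can leave its seed only when another training vector enters its cell. If the seed is not a hub, that training vector is exposed or has current distortion above $D_0+3\epsilon$. Each training vector lies in one cell per iteration. The number of code vectors that move in $t\ge1$ iterations is therefore at most $3tme^{-ck}$. With $\delta=\min\{1/2,c/(3R)\}$ and $mt\le N^{1+\delta}$, this is at most $N^{1-\delta}$ for large $k$.

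Thus $C_t\subset C_0\cup C'$ with $|C'|\le N^{1-\delta}$. The variance bound in (1) and the converse source coding theorem give
$$\Delta(C_t)\ge\min\{\Delta(C_0),\Delta(C')\}-o(1)\ge\min\{D_0,D((1-\delta)R)\}-o(1).$$
Both terms of the last minimum exceed $D(R)$. □

*Remark:* The algorithm is normally stopped when $\Delta_m$ decreases by less than a tolerance $\zeta$. By (2), this takes $O(1/\zeta)$ iterations. If $m\le N^{1+\delta/3}$, Theorem 1 therefore covers the final output for every tolerance $\zeta\ge N^{-\delta/3}$.

## IV. THE NUMBER OF CODE VECTORS THAT MOVE AT LOW RATES

In this section and the next, $\kappa=EX^4>1$, which excludes only the symmetric binary source. We write $L=\ln N$ and $R=L/k$, and consider any sequence of parameters with
$$k\to\infty,\qquad \frac{\ln k}{L}\to0,\qquad \frac Lk\to0,\qquad \frac{\ln m}{L}\to\theta\in(1,\infty). \tag{4}$$
Put
$$\lambda=\frac{\kappa-1}{4},\qquad \omega=\sqrt{1+\lambda},\qquad \eta=1-\frac{(\omega-\sqrt\theta)_+^2}{\lambda}.$$
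Then $0<\eta\le1$, and $\eta=1$ exactly when $\theta\ge(\kappa+3)/4$.

We measure a codebook by its *efficiency*
$$\mathcal E(C)=\frac{1-\Delta(C)}{1-D(R)}.$$
Choose $\tau$ such that $Ee^{uX}\le e^{\tau^2u^2/2}$ for all real $u$. The variational formula for relative entropy gives $E[2XY-Y^2]\le2\tau^2I(X;Y)$. Together with the Gaussian upper bound on $D(R)$, this yields
$$1-e^{-2R}\le1-D(R)\le2\tau^2R. \tag{5}$$
By concavity, $(1-D(R))/R$ has a finite positive limit at zero. The efficiency is therefore, asymptotically, the fraction of the rate that an ideal code would need to match $C$.

From now on, *with high probability* means with probability at least $1-1/L$ for large $k$. We write $A\lesssim B$ for $A\le BN^{o(1)}$. By (4), every fixed power of $k$ is $\lesssim1$. Terms $o(1)$ are uniform in the indices of the vectors involved. We often prove an estimate for each fixed tolerance and then let the tolerance tend to zero sufficiently slowly. At a fixed tolerance, every exceptional event below has probability at most $N^{-c}$ for some $c>0$, so this procedure preserves high probability.

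Call a code vector *live* if its cell in the first iteration contains a vector other than its seed. Otherwise call it *dead*.

**Theorem 2:** Let the source be Gaussian or bounded, with $\kappa>1$, and assume (4). With high probability, exactly the live code vectors ever move, their number is $N^{\eta+o(1)}$, and
$$\sup_{t\ge1}\mathcal E(C_t)\le\eta+o(1).$$

For the proof, set $\ell=\sqrt{2L}$. For a unit vector $u$ and for $z\in\mathbb R^k$, define
$$H(u,c)=\{x:\langle x,u\rangle\ge c\ell\},\qquad v(z)=\frac{\|z\|^2-k}{2\ell\sqrt k}.$$
Write $u_j=Z_j/\|Z_j\|$ and $v_j=v(Z_j)$.

Call $x$ in the support of $\mu$ *typical* if $\|x\|^2=k+o(k)$ and $\sum_lx_l=o(k)$. Since $\ln m=o(k)$, Chernoff's bound shows that, with high probability, all training vectors are typical and
$$\langle Z_i,Z_j\rangle=o(k)\qquad(i\ne j). \tag{6}$$
In particular, Lemma 1 applies. The following standard estimates are proved in the Appendix.

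**Lemma 3:**

(a) Uniformly over typical $x$, the pair $\big(\langle x,Z\rangle/(\ell\sqrt k),\,v(Z)\big)$ satisfies a large deviation principle with speed $L$ and rate function $(c,v)\mapsto c^2+v^2/\lambda$.

(b) Suppose that the training vectors are typical and satisfy (6). Let $c,d$ range over a compact subset of $(0,\infty)$, let $i\ne j$, and let $w=u_j+o(1)$ be a unit vector. Then
$$\mu(H(w,c))=N^{-c^2+o(1)},\qquad \mu(H(u_i,c)\cap H(u_j,d))\lesssim N^{-c^2-d^2}.$$

The next lemma describes the first iteration.

**Lemma 4:** With high probability, the following hold.

(a) All candidates have $|v_j|\le\sqrt\lambda+o(1)$. For each open interval $I$ with rational endpoints that meets $(-\sqrt\lambda,\sqrt\lambda)$, each of $\mathcal S_-,\mathcal S,\mathcal S_+$ has $N^{1-\inf_Iv^2/\lambda+o(1)}$ members with $v_j\in I$.

(b) The first cell of every seed $j$ lies in $H(u_j,\omega+v_j-o(1))$.

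(c) This cell contains at least $N^{\theta-(\omega+v_j)^2-o(1)}$ training vectors.

(d) The number of live code vectors is $N^{\eta+o(1)}$.

*Proof:* Part (a) follows from Lemma 3(a), using Markov's inequality for the upper bounds and Chernoff's bound for the lower bounds.

Let $\phi(x,z)=\langle x,z\rangle/(\ell\sqrt k)-v(z)$. Since
$$\|x-z\|^2=\|x\|^2+k-2\ell\sqrt k\,\phi(x,z),$$
the nearest seed maximizes $\phi$. We will use the identity
$$\min_v\,[(w+v)^2+v^2/\lambda]=w^2/\omega^2, \tag{7}$$
where the minimum is attained at $v=-\lambda w/\omega^2$.

By Lemma 3(a) and (7), for typical $x$,
$$\Pr\{\phi(x,Z)>\omega-\epsilon\}\ge N^{-(\omega-\epsilon)^2/\omega^2-o(1)}.$$
The probability that a given training vector is typical, and that no other member of $\mathcal S_-$ gives it such a value, is thus at most $\exp(-N^c)$ for some $c>0$. By the union bound, every training vector has $\phi\ge\omega-o(1)$ at its nearest seed. This proves (b).

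For (c), condition on the candidates and put $A_j=\{x:\phi(x,Z_j)\ge\omega+\epsilon\}$. Lemma 3(b) gives $\mu(A_j)=N^{-(\omega+\epsilon+v_j)^2+o(1)}$. Together with (a) and (7), it also gives
$$\sum_{i\in\mathcal S_+\setminus\{j\}}\mu(A_j\cap A_i)\lesssim\mu(A_j)\sum_{i\in\mathcal S_+}N^{-(\omega+\epsilon+v_i)^2}\lesssim\mu(A_j)\,N^{1-(\omega+\epsilon)^2/\omega^2}.$$
The last exponent is negative, so most of $A_j$ lies outside all the other $A_i$. Training vectors in that part are assigned to $j$ whenever $j$ is a seed. The noncandidates are independent of these sets. Chernoff's bound now proves (c), with error $O(\epsilon)$ in the exponent, for all $j$ with $\theta-(\omega+\epsilon+v_j)^2>\epsilon$. For the other seeds it suffices that the cell contains its own seed.

For (d), let $v_*=\min(0,\sqrt\theta-\omega)$, so that $\eta=1-v_*^2/\lambda$. By (c), seeds with $v_j<v_*-\epsilon$ are live. This gives the lower bound. The upper bound is trivial if $v_*=0$, so let $v_*<0$. By (a), there are $\lesssim N^\eta$ seeds with $v_j\le v_*$.

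Every other live seed belongs to a pair $i\ne j$ with $j\in\mathcal S_+$, $Z_i$ typical, $v_j\ge v_*$, and $\phi(Z_i,Z_j)\ge\omega-\epsilon$. By Lemma 3(a), the expected number of these pairs has exponent at most
$$\theta+1-\min_{v\ge v_*}[(\omega+v)^2+v^2/\lambda]+O(\epsilon).$$
Since $v_*>1-\omega>-\lambda/\omega$, the minimum is at $v_*$. The exponent is thus $\eta+O(\epsilon)$, and Markov's inequality completes the proof. □

*Proof of Theorem 2:* By (6), a mean of $n$ training vectors has squared norm $k/n+o(k)$. In particular, live code vectors move in the first iteration.

For every $t\ge1$, some code vector of $C_t$ is a mean of at least $m/N$ training vectors. Its squared norm is $o(k)$, so its squared distance from every training vector is $k+o(k)$. Distinct training vectors are at squared distance $2k+o(k)$. A code vector still at its seed can therefore never acquire another training vector. By induction, dead code vectors never move.

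Let $C_t'$ consist of the live code vectors of $C_t$ and the origin. Then
$$\rho_{C_t}(x)\ge\rho_{C_t'}(x)-\frac1k\sum_{j\text{ dead}}\big(2\langle x,Z_j\rangle-\|Z_j\|^2\big)_+. \tag{8}$$
By the sub-Gaussian tail bound, the integral of the sum is exponentially small in $k$. The converse source coding theorem gives
$$\Delta(C_t)\ge D\big((\eta+o(1))R\big)-o(R)$$
for all $t\ge1$. The bound on the efficiency follows because $D$ has a finite nonzero slope at zero. □

*Remarks:* (a) For fixed $\theta$, we have $\eta\to0$ as $\kappa\to\infty$. No fixed power of $N$ is a sufficient training set size for all bounded sources, and the fraction of the rate that is lost can be arbitrarily close to one.

(b) A dead code vector keeps its own seed in its cell, so a test for empty cells does not detect it.

## V. THE DISTORTION AT EVERY ITERATION

We now assume also that the source is *strictly sub-Gaussian*, that is, $Ee^{uX}\le e^{u^2/2}$ for all real $u$. Examples are the Gaussian source, with $\kappa=3$, and the uniform source, with $\kappa=9/5$.

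Let $a_*=\sqrt\eta$ and $\psi_g(r)=(g+r^2)/(2r)$. Define functions $r_t$ on $[0,a_*]$ and numbers $g_t$ by
$$r_1(a)=\omega-\sqrt{\lambda(1-a^2)},\qquad g_t=\max_{0\le a\le a_*}\big[2ar_t(a)-r_t(a)^2\big],\qquad r_{t+1}=\psi_{g_t}\circ r_t. \tag{9}$$
The parameter $a$ will label a family of about $N^{a^2}$ code vectors, and $\ell r_t(a)$ will be their length after $t$ iterations.

**Theorem 3:** Let the source be Gaussian, or bounded and strictly sub-Gaussian with $\kappa>1$, and assume (4). Then $g_t\uparrow\eta$, and with high probability
$$\sup_{t\ge1}|\mathcal E(C_t)-g_t|=o(1).$$
In particular, the efficiency of the algorithm run to convergence tends to $\eta$. This limit is one if and only if $\theta\ge(\kappa+3)/4$.

Call $|y|=\|y\|/\ell$ the *radius* of $y$, and write $\hat y=y/\|y\|$. Define the *score*
$$F(x,y)=\frac{2\langle x,y\rangle-\|y\|^2}{\ell^2}.$$
The nearest code vector is the one with the highest score. Let $G(C)$ and $G_m(C)$ be the averages of $\max_{y\in C}F(x,y)$ over $\mu$ and over the training set. Then $G(C)=(1-\Delta(C))/(2R)$, so (5) gives $\mathcal E(C)=(1+o(1))G(C)$. Also, $G_m(C_t)$ is nondecreasing in $t$.

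For $g>0$ and $\epsilon\ge0$,
$$\{x:F(x,y)\ge g\}=H(\hat y,\psi_g(|y|)),\qquad \psi_g\ge\sqrt g,\qquad \psi_{g+\epsilon}^2\ge\psi_g^2+\epsilon/2. \tag{10}$$
For $y=0$ the set is empty, and we put $\psi_g(0)=\infty$. If $u,w$ are unit vectors with $\langle u,w\rangle\le\xi$, and $c,d,\xi\ge0$, then strict sub-Gaussianity gives
$$\mu(H(u,c))\le N^{-c^2},\qquad \mu(H(u,c)\cap H(w,d))\le N^{-(c^2+d^2)/(1+\xi)}. \tag{11}$$
The second bound is the first one applied in the direction of $cu+dw$.

The next two lemmas are proved in the Appendix.

**Lemma 5:** Let $a_0=1/\omega$. Then $a_0<a_*$ and $g_t\uparrow\eta$. Whenever $a_{t-1}<a_*$, the following hold.

(a) The function $r_t$ is continuous and strictly increasing on $[a_{t-1},a_*]$.

(b) The maximum in (9) is attained at a unique point $a_t$, and $a_{t-1}^2<g_t\le a_t^2$.

(c) We have $r_{t+1}(a)\ge a$, with equality only at $a_t$.

(d) On $[a_t,a_*]$, the function $r_{t+1}(a)-a$ is strictly increasing, and $\sqrt{g_t}\le r_{t+1}\le r_t\le\sqrt\theta$.

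If $a_t=a_*$, then $g_{t'}=\eta$ for all $t'>t$.

Let $\mathcal A_M$ consist of the sets
$$\bigcup_{(i,j)\notin E}(U_i\cap H_j)$$
and their complements. Here $U_1,\dots,U_M,H_1,\dots,H_M$ are half-spaces, possibly empty or the whole space, and $E$ is a set of at most $Mk$ pairs. Write $\#A$ for the number of training vectors in $A$, and $\#'A$ for the number of noncandidates in $A$.

**Lemma 6:** With high probability, the following hold.

(a) For all $M\le N$ and $A\in\mathcal A_M$,
$$\tfrac14m\mu(A)-8Mk^2\le\#'A\le\#A\le2m\mu(A)+8Mk^2.$$

(b) Fix $b\in(0,\sqrt\theta)$. Every set of at least $N^{\theta-b^2-o(1)}$ training vectors in a half-space $H(u,b-o(1))$ has mean $\ell(bu+o(1))$.

(c) Fix $a\in(0,1]$. Let $J$ be any set of $N^{a^2+o(1)}$ seeds, and let $e_j=u_j+o(1)$ be unit vectors. All but $\lesssim N^{a^2}$ training vectors lie in $\bigcup_{j\in J}H(e_j,a-o(1))$.

(d) We have $G_m(C)-G(C)=o(1)$, uniformly over $N$-vector codebooks in the convex hull of the training set.

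*Proof of Theorem 3:* Fix any sequence of outcomes for which the preceding high-probability statements hold. The rest of the argument is deterministic. We prove the following two assertions by induction, for as long as $a_{t-1}<a_*$.

**(U$_t$)** For each fixed $a\in[a_{t-1},a_*]$, the codebook $C_t$ has $\lesssim N^{a^2}$ code vectors of radius at most $r_t(a)$.

**(L$_t$)** For each fixed $a\in(a_{t-1},a_*]$, there is a set $J$ of $N^{a^2+o(1)}$ seeds such that, for each $j\in J$, the codebook $C_t$ contains a vector $w_j=\ell(r_t(a)u_j+o(1))$.

The vector $w_j$ need not be the descendant of seed $j$. It suffices to prove both assertions for $a<a_*$. At $a_*$, the first follows from Theorem 2, since the radii of dead code vectors tend to infinity. The second follows by letting $a\uparrow a_*$ slowly.

Consider $t=1$. By Lemma 4(b), the descendant of seed $j$ has radius at least $\omega+v_j-o(1)$. The value of $v$ with $\omega+v=r_1(a)$ is negative and satisfies $1-v^2/\lambda=a^2$. Thus Lemma 4(a) gives (U$_1$). Since $r_1(a)<\sqrt\theta$ for $a<a_*$, Lemmas 4(a)–(c) and 6(b) give (L$_1$).

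Now assume (U$_t$) and (L$_t$), and denote the live code vectors of $C_t$ by $y_i$.

*Step 1: How much data the code vectors can attract.* Put
$$d_i=\min\{\psi_{g_t}(|y_i|),\sqrt\theta\},\qquad f(a)=a^2-\min\{r_{t+1}(a)^2,\theta\}.$$
By Lemma 5, $f\le0$ with equality only at $a_t$, and $f$ is strictly decreasing on $[a_t,a_*]$.

We estimate $\sum_iN^{-d_i^2}$ by grouping terms according to radius. Radii at most $r_t(a_{t-1})$ contribute $\lesssim N^{a_{t-1}^2-g_t}$, which is a negative power of $N$. Radii above $r_t(a_*)$ contribute $\lesssim N^{f(a_*)}$, because there are $\lesssim N^\eta$ live code vectors and $\psi_{g_t}$ is increasing there. For the remaining radii, divide $[a_{t-1},a_*]$ into short intervals and apply (U$_t$). An interval around $a$ contributes a power of $N$ with exponent at most $f(a)$, up to an error that vanishes with its length. Therefore
$$\sum_iN^{-d_i^2}\lesssim1,\qquad \sum_{|y_i|\ge r_t(a)}N^{-d_i^2}\lesssim N^{f(a)}\quad(a_t\le a\le a_*). \tag{12}$$
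In addition, for each $\delta>0$ there is a $c>0$ such that
$$\sum_{|y_i|\le r_t(a_t)-\delta}N^{-d_i^2}\le N^{-c}. \tag{13}$$

*Step 2: The efficiency of $C_t$.* Apply Lemma 6(c) to the family supplied by (L$_t$) at $a=a_t$. All but $\lesssim N^{a_t^2}$ training vectors have best score at least $g_t-o(1)$. Call the exceptions *poor*. Their scores are at least $-N^{o(1)}$, and they form a polynomially small fraction of the training set. Thus $G_m(C_t)\ge g_t-o(1)$.

Conversely, (10)–(12) give, uniformly in $\epsilon>0$,
$$\mu\{\max_iF(\cdot,y_i)\ge g_t+\epsilon\}\le N^{o(1)-\epsilon/2}.$$
Integrating this tail and using (8) gives $G(C_t)\le g_t+o(1)$. By Lemma 6(d),
$$\mathcal E(C_t)=g_t+o(1). \tag{14}$$

In Steps 3 and 4 suppose that $a_t<a_*$.

*Step 3: Proof of (U$_{t+1}$).* Let $a'\in[a_t,a_*]$. Suppose that $|y_i|\ge r_t(a')$ and that its cell has no poor vector. By (10), the cell lies in $H(\hat y_i,r_{t+1}(a')-o(1))$. The updated radius is therefore at least $r_{t+1}(a')-o(1)$. This remains true for an empty cell, since $r_t(a')\ge r_{t+1}(a')$. Only $\lesssim N^{a'^2}$ live code vectors fail these conditions. As $r_{t+1}$ is strictly increasing, letting $a'\downarrow a$ proves (U$_{t+1}$).

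*Step 4: Proof of (L$_{t+1}$).* Fix $a\in(a_t,a_*)$, and take $J$ and $w_j$ from (L$_t$). Put $b=r_{t+1}(a)$. Lemma 5 gives
$$b<\sqrt\theta,\qquad \theta+a^2-b^2=\theta+f(a)>\theta+f(a_*)\ge\eta. \tag{15}$$
We show that the data near these $w_j$ produce new code vectors in the same directions, whichever code vectors capture them.

For a small fixed $\epsilon>0$, let
$$H_j=\{F(\cdot,w_j)\ge g_t+\epsilon\},\qquad U_i=\{F(\cdot,y_i)\ge g_t+\epsilon\},\qquad \xi=\frac{\epsilon}{8\theta+4}.$$
Call $(i,j)$ *aligned* if $y_i\ne0$ and $\langle\hat y_i,\hat w_j\rangle>\xi$. If $i$ is aligned with $p$ members of $J$, summing their directions and using (6) gives $p\xi\le\sqrt{p+o(1)p^2}$. Hence $p\le2/\xi^2$.

By Lemma 3(b), $\mu(H_j)=N^{-c^2+o(1)}$, where $c=\psi_{g_t+\epsilon}(r_t(a))=b+O(\epsilon)$. For a pair that is not aligned, apply (10) and (11) with $d^2=d_i^2+\epsilon/2$. Since $c^2+d^2\le2\theta+1$, we obtain
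$$\mu(H_j\cap U_i)\lesssim\mu(H_j)N^{-d_i^2-\epsilon/4}.$$
By (12), the sum over all such pairs is $\lesssim N^{-\epsilon/4}\sum_j\mu(H_j)$. This sum includes the overlaps between distinct $H_j$, because each $w_j$ is one of the $y_i$.

Apply Lemma 6(a) to $\bigcup_jH_j$ and to the union of the nonaligned intersections. Here $M\lesssim N^\eta$, so by (15) the additive errors are negligible when $\epsilon$ is small. At least $N^{\theta+a^2-b^2-O(\epsilon)}$ noncandidates thus lie in some $H_j$ and in no nonaligned intersection. Such a vector is assigned to a live code vector $y_i$ and belongs to $U_i$. The pair $(i,j)$ must then be aligned.

Let $n_{ij}$ be the number of vectors in the cell of $y_i$ that lie in $H_j$. Letting $\epsilon\to0$ slowly, we have
$$\sum_{(i,j)\text{ aligned}}n_{ij}\ge N^{\theta+a^2-b^2-o(1)}, \tag{16}$$
and each $i$ occurs in $\lesssim1$ aligned pairs. Lemma 6(a) also gives
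$$\sum_in_{ij}\le\#H_j\lesssim N^{\theta-b^2},\qquad n_{ij}\le\#U_i\le2mN^{-d_i^2}+8k^2. \tag{17}$$

Fix $\delta>0$ with $a_t<a-\delta<a+\delta<a_*$. We discard three groups of pairs from (16).

1. Pairs for which $|y_i|\le r_t(a-\delta)$ or the cell of $y_i$ contains a poor vector. By (U$_t$) and (17), they contribute $\lesssim N^{\theta+(a-\delta)^2-b^2}$.
2. Pairs for which $|y_i|\ge r_t(a+\delta)$. By (12) and (17), they contribute $\lesssim N^{\theta+f(a+\delta)}+N^\eta$.
3. Remaining pairs with $n_{ij}\le N^{\theta-b^2-3\delta}$. By (U$_t$), they contribute $\lesssim N^{\theta+(a+\delta)^2-b^2-3\delta}$.

Each contribution is smaller than the right side of (16) by a power of $N$. By the first bound in (17), at least $N^{a^2-o(1)}$ different seeds $j$ occur in the surviving pairs.

Let $\delta\to0$ slowly. For a surviving pair, $|y_i|=r_t(a)+o(1)$ and the cell has no poor vector, so the cell lies in $H(\hat y_i,b-o(1))$. Its part in $H_j$ has at least $N^{\theta-b^2-o(1)}$ vectors. By Lemma 6(b), the cell and this part both have mean $\ell(b\hat y_i+o(1))$. The part also lies in $H(\hat w_j,b-o(1))$, so its mean is $\ell(bu_j+o(1))$. The updated code vector is therefore $\ell(bu_j+o(1))$. This proves (L$_{t+1}$).

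*Step 5: The case $a_t=a_*$.* By (13) and Lemma 6(a), only $o(m)$ vectors that are not poor are assigned to code vectors of radius at most $r_t(a_t)-\delta$. Let $\delta\to0$ slowly, and recall that $\psi_{g_t}(r_t(a_t))=a_*$. Then all but $o(m)$ training vectors have projection at least $(a_*-o(1))\ell$ on the direction of their code vector. Only poor vectors can have negative projections, and their total contribution is $o(m\ell)$.

Let $n_i$ and $y_i'$ be the sizes and means of the nonempty cells. Summing the projections and applying the Cauchy–Schwarz inequality gives
$$G_m(C_{t+1})\ge\frac1m\sum_in_i|y_i'|^2\ge\Big(\frac1m\sum_in_i|y_i'|\Big)^2\ge\eta-o(1). \tag{18}$$
Monotonicity of $G_m$, Lemma 6(d), and Theorem 2 now give (14) at all later iterations.

Thus (14) holds for every fixed $t$. The same three fac'ts show that, for fixed $t_0$ and uniformly in $t\ge t_0$,
$$g_{t_0}-o(1)\le\mathcal E(C_t)\le\eta+o(1).$$
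Since $g_t\uparrow\eta$, the convergence is uniform in $t$. □

For these sources the entire loss comes from the differences between the lengths of the seeds, although all the lengths are $(1+o(1))\sqrt k$.

**Corollary 1:** Under the assumptions of Theorem 3, replace each initial code vector $Z_j$ by $\sqrt k\,u_j$. Then, for every $\theta>1$, with high probability $\mathcal E(C_t)=1-o(1)$ uniformly in $t\ge1$. An empirically optimal quantizer also has efficiency $1-o(1)$.

*Proof:* The first assignment now maximizes $\langle x,u_j\rangle$. Lemma 6(c) with $a=1$ and the calculation in (18) give $G_m(C_1)\ge1-o(1)$. Later iterates and empirical minimizers have at least this training score. Apply Lemma 6(d). □

Random code vectors of equal length are classical in Gaussian source coding; see [22] for a recent treatment. For the Gaussian source, the efficiency with unmodified seeds tends to $2\sqrt6-4\approx0.899$ as $\theta\downarrow1$.

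## VI. QUANTIZERS DESIGNED FROM $n$ SOURCE SAMPLES

We return to the setting of [1, Thm. 4]. For fixed $R>0$ and $\epsilon\in(0,1)$, let
$$k=\Big\lfloor\frac{(1-\epsilon)\ln n}{R}\Big\rfloor,\qquad m=\lfloor n/k\rfloor,\qquad N=\lfloor e^{kR}\rfloor.$$

**Corollary 2:** Let the source be Gaussian or bounded, with $\kappa>1$, and put $\epsilon_*=(\kappa-1)/(\kappa+3)$. The following conclusions hold with probability tending to one as $n\to\infty$.

(a) Suppose that the source has no atoms. For every $R>0$ there are $\epsilon_0,\Gamma>0$ such that, if $\epsilon<\epsilon_0$, then $\Delta(C_t)\ge D(R)+\Gamma$ for all $t\le n^{\epsilon_0}$.

(b) Suppose that $\epsilon<\epsilon_*$. For every sufficiently small fixed $R$ there is a $\Gamma>0$ such that $\Delta(C_t)\ge D(R)+\Gamma$ for all $t\ge1$.

(c) Suppose that $\epsilon\ge\epsilon_*$ and the source is strictly sub-Gaussian. For each $\xi>0$ there is a $t_0$ such that, for every sufficiently small fixed $R$, we have $\mathcal E(C_t)\ge1-\xi$ for all $t\ge t_0$.

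*Proof:* Part (a) follows from Theorem 1 on choosing $\epsilon_0$ with $1+\epsilon_0<(1-\epsilon_0)(1+\delta)$.

For the other parts, $\theta=1/(1-\epsilon)$, so $\eta<1$ exactly when $\epsilon<\epsilon_*$. It suffices to show that the efficiency bounds of Theorems 2 and 3 hold with any prescribed error, with probability tending to one, at each sufficiently small fixed rate. Otherwise there are rates $R_i\downarrow0$ and numbers $p_i>0$ such that the failure probability at rate $R_i$ exceeds $p_i$ for infinitely many $n$. Choose such values $n_i$ so large that (4) holds along the resulting sequence and $1/\ln N_i<p_i$. This contradicts the high-probability conclusions of those theorems. □

The critical value $\epsilon_*$ is $1/3$ for the Gaussian source and $1/6$ for the uniform source.

## APPENDIX

*Proof of Lemma 3:* For fixed real $\alpha,\beta$ and typical $x$,
$$\frac1L\sum_{l=1}^k\ln E\exp\Big(\frac{\alpha\ell x_lX}{\sqrt k}+\frac{\beta\ell(X^2-1)}{2\sqrt k}\Big)\to\alpha^2+\lambda\beta^2.$$
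For a bounded source this follows by Taylor expansion. The mixed second-order term is a multiple of $(L/k)\sum_lx_l=o(L)$, and the remainder is $O(\ell^3/\sqrt k)=o(L)$. For the Gaussian source, use
$$\ln Ee^{pX+q(X^2-1)}=\frac{p^2}{2(1-2q)}-q-\tfrac12\ln(1-2q).$$
The Gärtner–Ellis theorem [18] gives the rate function
$$\sup_{\alpha,\beta}\,[2\alpha c+2\beta v-\alpha^2-\lambda\beta^2]=c^2+v^2/\lambda.$$
Uniformity follows because this holds along every sequence of typical vectors.

The same computation gives $\mu(H(w,c))=N^{-c^2+o(1)}$ for unit vectors with $\|w\|_\infty=O(k^{-1/2})$ in the bounded case, and for all unit vectors in the Gaussian case. Apply it to $u_j$, and to the direction of $cu_i+du_j$. Finally, if $\|e\|=o(1)$, then
$$\Pr\{|\langle Z,e\rangle|>\epsilon\ell\}\le2N^{-\epsilon^2/(\tau^2\|e\|^2)}$$
is smaller than every fixed power of $1/N$. This allows $u_j$ to be replaced by $u_j+o(1)$. □

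*Proof of Lemma 5:* We maintain the following properties on $[a_{t-1},a_*]$: the function $r_t$ is continuous, strictly increasing, and strictly convex; $a\le r_t(a)\le\sqrt\theta$; and $r_t(a_{t-1})=a_{t-1}$.

For $t=1$, the Cauchy–Schwarz inequality gives $r_1(a)\ge a$, with equality at $a_0$. Also $r_1(a_*)=\min(\omega,\sqrt\theta)>1>r_1(a_0)$, so $a_0<a_*$. The remaining properties are immediate.

Assume them at time $t$, with $a_{t-1}<a_*$. The function maximized in (9) is $a^2-(r_t(a)-a)^2$. Convexity gives $r_t(a)-a=O(a-a_{t-1})$ as $a\downarrow a_{t-1}$. Hence $g_t>a_{t-1}^2$. Every maximizer lies in $[\sqrt{g_t},a_*]$.

The definition of $g_t$ says that $r_{t+1}(a)\ge a$, with equality exactly at the maximizers. On $[\sqrt{g_t},\infty)$, the function $\psi_{g_t}$ is strictly increasing and convex, and $\sqrt{g_t}\le\psi_{g_t}(r)\le r$. Thus, on $[\sqrt{g_t},a_*]$, the function $r_{t+1}$ is strictly increasing, strictly convex, and at most $r_t$. The nonnegative strictly convex function $r_{t+1}(a)-a$ has just one zero, $a_t$, and increases strictly to its right. This proves (a)–(d) and the properties at time $t+1$.

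If $a_t=a_*$, then $r_{t+1}(a_*)=a_*$, and all later values of $g$ equal $\eta$. If this never happens, $g_t$ increases to some $g\le\eta$, and $r_t(a_*)$ decreases to some $r\ge a_*$. Passing to the limit gives $r=\psi_g(r)$. Hence $g=r^2\ge\eta$. □

*Proof of Lemma 6:* (a) For a class with shatter coefficient $V$ and the empirical measure $\mu_n$ of $n$ independent samples, the relative Vapnik–Chervonenkis inequalities [19, Thm. 5.1] state that each of the events
$$\sup_A\frac{\mu(A)-\mu_n(A)}{\sqrt{\mu(A)}}>\epsilon,\qquad \sup_A\frac{\mu_n(A)-\mu(A)}{\sqrt{\mu_n(A)}}>\epsilon$$
has probability at most $4V(2n)e^{-n\epsilon^2/4}$. For $\mathcal A_M$ and $n\le m$, Sauer's lemma and a count of the sets $E$ give
$$V(2n)\le2(2m+1)^{2M(k+1)}(M^2+1)^{Mk}\le e^{Mk^2}$$
for large $k$. Take $n\epsilon^2=8Mk^2$ and use $\sqrt{xy}\le(x+y)/2$. Apply the result to the full training set and to the noncandidates, of which there are at least $m/2$. Summing the failure probabilities over $M$ proves (a).

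(b) Let $W$ be the given set and $w$ the direction of its mean. By (a) and (11), for each $\epsilon>0$ only a polynomially small fraction of $W$ lies in $H(w,b+\epsilon)$. Every training vector has norm at most $\sqrt{2k}\lesssim1$. The mean therefore has norm at most $(b+o(1))\ell$. Its projection on $u$ is at least $(b-o(1))\ell$, which proves the claim.

(c) Fix $\epsilon\in(0,a/2)$. Let $K(x)$ count the $j\in J$ with $x\in H(e_j,a-\epsilon)$. Lemma 3(b), (6), and (11) give
$$\int K\,d\mu=N^{a^2-(a-\epsilon)^2+o(1)},\qquad \int K^2\,d\mu\lesssim\Big(\int K\,d\mu\Big)^2.$$
By the Paley–Zygmund inequality, $\mu(K\ge p)\ge N^{-o(1)}$ for every fixed integer $p$.

Consider the convex set
$$A=\{x:\langle x,e_j\rangle\le(a-2\epsilon)\ell\ \text{ for all }j\in J\}.$$
A sum of $p$ of the $e_j$ has norm at most $\sqrt{2p}$ for large $k$. Projecting on such a sum shows that every $x$ with $K(x)\ge p$ is at distance at least $\epsilon\ell\sqrt{p/2}$ from $A$.

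For closed convex sets we have
$$\mu(A)\,\mu\{x:\operatorname{dist}(x,A)\ge r\}\le e^{-r^2/B},$$
where $B$ depends only on $P$. This is Talagrand's inequality [20] in the bounded case, and follows from Maurey's inequality [21] in the Gaussian case. Hence $\mu(A)\le N^{o(1)-p\epsilon^2/B}$, which is at most $1/m$ if $p$ is large. By (a), at most $2+8|J|k^2$ training vectors lie outside $\bigcup_jH(e_j,a-2\epsilon)$. Now let $\epsilon\to0$ slowly.

(d) The convex hull lies in the ball of radius $\sqrt{2k}$. Rounding to a $k^{-2}$-net of this ball leaves $e^{O(Nk\ln k)}$ codebooks and changes both distortions by $O(k^{-2})$. For each fixed codebook, $0\le\rho_C(Z)\le2\|Z\|^2/k+4$, so $\rho_C(Z)$ is uniformly subexponential. Bernstein's inequality gives
$$\Pr\{|\Delta_m(C)-\Delta(C)|>k^{-2}\}\le2e^{-cm/k^4}.$$
By (4), the union bound applies. It follows that $\Delta_m(C)-\Delta(C)=O(k^{-2})$ uniformly, including for $C=\{0\}$. Since $G_m(C)=(\Delta_m(\{0\})-\Delta_m(C))/(2R)$, this proves (d). □
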